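\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\DeclareMathOperator{\co}{co}

\begin{document}

\title{A short proof of the unique solvability of a nonlocal fractional
differential quasi-variational inequality in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill

\noindent\textbf{Abstract}. This paper gives a short, self-contained proof of
the theorem of Wu, Chen, Zhang, Zeng, Huang and Xiao on the unique solvability
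of a nonlocal fractional differential quasi-variational inequality (NFDQVI)
with a strongly pseudomonotone operator. The proof consists of an elementary
existence lemma, one linear perturbation estimate and one application of the
contraction principle. It also relaxes the smallness condition on the moving
constraint set. The original proof requires the weight of the Bielecki norm to
be large. We state this requirement explicitly and show by an example that the
theorem is false without it.

\noindent\hrulefill

\section{Introduction}

Differential variational inequalities, whose systematic study began with Pang
and Stewart \cite{PS}, describe a state driven by a control that solves a
variational inequality (VI for short) at every instant. Ke et al.\ \cite{KLO}
considered a fractional version, and Chu et al.\ \cite{CCHX} treated a
quasivariational version arising in contact mechanics. In 2025, Wu et al.\
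\cite{Wu} introduced the NFDQVI
\begin{equation}\label{P}
\left\{
\begin{array}{l}
{}^{C}_{\,0}\mathrm{D}_s^q x(s)=f(s,x(s))+g(s,x(s),u(s)),
 \quad \forall\, s\in I,\\[2pt]
u(s)\in K(u(s)),\quad \ip{G(s,x(s),u(s))}{v-u(s)}\ge0,
 \quad\forall\, v\in K(u(s)),\ \forall\, s\in I,\\[2pt]
x(0)=x_0+\psi(x).
\end{array}
\right.
\end{equation}
Here $I=[0,T]$, the derivative is that of Caputo of order $q\in(0,1]$, and
$\HH_1,\HH_2$ are real Hilbert spaces. The set $\Omega\subset\HH_2$ and all
values of $K:\Omega\to2^\Omega$ are nonempty, closed and convex. The remaining
data are $x_0\in\HH_1$ and
\begin{gather*}
f:I\times\HH_1\to\HH_1,\qquad g:I\times\HH_1\times\HH_2\to\HH_1,\\
G:I\times\HH_1\times\Omega\to\HH_2,\qquad \psi:C(I,\HH_1)\to\HH_1 .
\end{gather*}
Their main result \cite[Theorem 3.1]{Wu} is the unique solvability of
\eqref{P} for Lipschitz data, a strongly pseudomonotone $G$, a slowly varying
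$K$, and a $\psi$ that is contractive in a Bielecki norm.

The second line of \eqref{P} is a quasi-variational inequality (QVI for short).
For strongly monotone operators, Noor and Oettli \cite{NO} proved its unique
solvability under a smallness condition. Nesterov and Scrimali \cite{NS}
relaxed that condition by freezing the constraint set and estimating the
solution map of the resulting VI, and Wachsmuth \cite{Wa} showed that their
condition is sharp. For strongly pseudomonotone operators, VIs were treated by
Kim et al.\ \cite{KVK}, and QVIs by Nguyen and Qin \cite{NQ} and Nguyen
\cite{Ng}. The proof in \cite{Wu} quotes the existence theorem of \cite{KVK}
and, following \cite{NQ}, solves the QVI by a first contraction. It then proves
continuity in time and Lipschitz dependence on the state. These three steps
each need a chain of quadratic inequalities with an optimized step size. A
second contraction finally gives the trajectory.

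Our proof is simpler in three respects. First, one linear estimate
(Lemma \ref{est}) replaces the three quadratic ones, and no parameter is
optimized. Second, we iterate on the pair $(x,u)$, so the QVI is never solved
on its own and one contraction suffices. Third, no existence theorem for VIs is
quoted. Apart from the contraction principle, we need only the characterization
of projections and the weak compactness of bounded closed convex sets. The
individual devices are known, and Remark \ref{credit} gives their sources.

One point of the statement needs care. The hypothesis on $\psi$ depends on the
weight $\gamma$ of the Bielecki norm, and \cite{Wu} takes $\gamma$ large in the
course of the proof. The hypothesis must therefore be understood to hold for
such a $\gamma$. We prove the theorem for every $\gamma$ admitted by that proof
(Corollary \ref{wu}). For an arbitrary preassigned $\gamma$ the statement is
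false (Example \ref{ex}).

Section 2 fixes the notation, Section 3 contains the whole proof, Section 4
discusses the weight, and Section 5 concludes.

\section{Preliminaries}

Let $\HH$ be a real Hilbert space. For $\gamma>0$, the space $C(I,\HH)$ is
complete under Bielecki's norm
$\|x\|_\BB=\max_{s\in I}e^{-\gamma s}\|x(s)\|$. Put
\begin{equation}\label{omega}
\omega_\gamma=\sup_{s\in I}\frac1{\Gamma(q)}\int_0^s(s-\zeta)^{q-1}
e^{-\gamma(s-\zeta)}\,d\zeta
\le\frac1{\Gamma(q)}\int_0^\infty\tau^{q-1}e^{-\gamma\tau}\,d\tau=\gamma^{-q}.
\end{equation}
We write $\co V$ for the convex hull of $V$. The projection $P_C$ onto a
nonempty closed convex set $C\subset\HH$ is characterized by
(see \cite[Theorem 3.16]{BC})
\begin{equation}\label{proj}
z=P_C[y]\iff z\in C\ \text{ and }\ \ip{y-z}{z-v}\ge0,\quad\forall\,v\in C.
\end{equation}

\begin{definition}
A mapping $F:C\to\HH$ is strongly pseudomonotone on $C$ with modulus $\eta>0$
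if, for all $u,v\in C$,
\[
\ip{F(u)}{v-u}\ge0\quad\Longrightarrow\quad\ip{F(v)}{v-u}\ge\eta\|v-u\|^2 .
\]
\end{definition}

\begin{definition}[{\cite[Definition 2.3]{Wu}}]\label{sol}
A solution of NFDQVI \eqref{P} is a pair
$(x,u)\in C(I,\HH_1)\times C(I,\Omega)$ that satisfies the second line of
\eqref{P} and the equation $x=A(x,u)$, where
\[
A(x,u)(s)=x_0+\psi(x)+\frac1{\Gamma(q)}\int_0^s(s-\zeta)^{q-1}
\big[f(\zeta,x(\zeta))+g(\zeta,x(\zeta),u(\zeta))\big]\,d\zeta .
\]
\end{definition}

If $f$ and $g$ are continuous, then $A(x,u)\in C(I,\HH_1)$, by the substitution
$\zeta=st$ and dominated convergence.

\section{The unique solvability of NFDQVI}

The hypotheses are those of \cite{Wu}. The constants $l_G,\eta_G,l_g,l_f$ are
positive, $l_K\ge0$, $0<l_\psi<1$, and each inequality is required for all
values of its arguments.
\begin{itemize}
\item[(H$_1$)] $\|G(s_1,x_1,u_1)-G(s_2,x_2,u_2)\|\le
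 l_G(|s_1-s_2|+\|x_1-x_2\|+\|u_1-u_2\|)$, and $G(s,x,\cdot)$ is strongly
 pseudomonotone with modulus $\eta_G$ on each set $K(w)$, $w\in\Omega$;
\item[(H$_2$)] $\|P_{K(w_1)}[y]-P_{K(w_2)}[y]\|\le l_K\|w_1-w_2\|$;
\item[(H$_3$)] $g$ is continuous and
 $\|g(s,x_1,u_1)-g(s,x_2,u_2)\|\le l_g(\|x_1-x_2\|+\|u_1-u_2\|)$;
\item[(H$_4$)] $f$ is continuous and $\|f(s,x_1)-f(s,x_2)\|\le l_f\|x_1-x_2\|$;
\item[(H$_5$)] $\|\psi(x_1)-\psi(x_2)\|\le l_\psi\|x_1-x_2\|_\BB$.
\end{itemize}
Throughout we write
\[
a=l_G/\eta_G,\qquad \theta=(1+a)\,l_K .
\]

We begin with a fixed constraint set. The following fact is known
\cite[Theorem 2.1]{KVK}, and we give a direct proof.

\begin{lemma}\label{exist}
Let $C$ be a nonempty closed convex subset of a real Hilbert space $\HH$, and
let $F:C\to\HH$ be continuous and strongly pseudomonotone with modulus $\eta$.
Then there is $u\in C$ with $\ip{F(u)}{v-u}\ge0$ for all $v\in C$.
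\end{lemma}

\begin{proof}
For $v\in C$, the function $p_v(u)=\eta\|v-u\|^2-\ip{F(v)}{v-u}$ is convex and
continuous, and $p_v(u)\le0$ forces $\|v-u\|\le\|F(v)\|/\eta$. Hence the sets
$M_v=\{u\in C:p_v(u)\le0\}$ are weakly compact. We claim that, for each
nonempty finite $V\subset C$,
\[
m:=\min_{u\in\co V}\ \max_{v\in V}\,p_v(u)\le0 .
\]
We use induction on $|V|$. The case $|V|=1$ is $p_v(v)=0$. Let $|V|\ge2$, let
$u$ be a minimizer, and suppose $m>0$. Since $u\in\co V$, some $v_0\in V$
satisfies $\ip{F(u)}{v_0-u}\ge0$, so $p_{v_0}(u)\le0$ by strong
pseudomonotonicity. By induction, some $w\in\co(V\setminus\{v_0\})$ has
$p_v(w)\le0$ for all $v\in V\setminus\{v_0\}$. At the point $(1-t)u+tw$ with
$t>0$ small, we have $p_{v_0}<m$ by continuity, and $p_v\le(1-t)m<m$ for the
other $v\in V$ by convexity. This contradicts the definition of $m$.

By the claim and weak compactness, some $u$ belongs to every $M_v$. Given
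$v\in C$ and $t\in(0,1]$, the inclusion $u\in M_{u+t(v-u)}$ yields
$\ip{F(u+t(v-u))}{v-u}\ge0$. Let $t\to0$.
\end{proof}

The next lemma is the only estimate for VIs that we need.

\begin{lemma}\label{est}
Assume (H$_1$) and (H$_2$). For each $(s,x,w)\in I\times\HH_1\times\Omega$
there is exactly one $u=S(s,x,w)\in K(w)$ such that
\begin{equation}\label{VI}
\ip{G(s,x,u)}{v-u}\ge0,\quad\forall\,v\in K(w).
\end{equation}
Moreover,
\begin{equation}\label{Lip}
\|S(s_1,x_1,w_1)-S(s_2,x_2,w_2)\|\le
a\big(|s_1-s_2|+\|x_1-x_2\|\big)+\theta\|w_1-w_2\| .
\end{equation}
\end{lemma}

\begin{proof}
Solutions exist by Lemma \ref{exist}. For $i=1,2$, let $u_i$ be any solution
for the data $(s_i,x_i,w_i)$, and put $F_i=G(s_i,x_i,\cdot)$,
$d=|s_1-s_2|+\|x_1-x_2\|$ and $\delta=l_K\|w_1-w_2\|$. For $\rho>0$ let
\[
y=u_1-\rho F_1(u_1),\qquad z=P_{K(w_2)}[y].
\]
By \eqref{proj} we have $u_1=P_{K(w_1)}[y]$, so (H$_2$) gives
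$\|u_1-z\|\le\delta$. Both $z$ and $u_2$ lie in $K(w_2)$. Thus
$\ip{F_2(u_2)}{z-u_2}\ge0$ by \eqref{VI}, and $\ip{y-z}{z-u_2}\ge0$ by
\eqref{proj}. Apply strong pseudomonotonicity to the first inequality and add
$\rho^{-1}$ times the second:
\begin{align*}
\eta_G\|z-u_2\|^2\le\ip{F_2(z)}{z-u_2}
&\le\ip{F_2(z)-F_1(u_1)+\rho^{-1}(u_1-z)}{z-u_2}\\
&\le\big(l_G(d+\delta)+\rho^{-1}\delta\big)\|z-u_2\| .
\end{align*}
Hence
\[
\|u_1-u_2\|\le\|u_1-z\|+\|z-u_2\|
\le\delta+a(d+\delta)+\frac{\delta}{\rho\,\eta_G}.
\]
Letting $\rho\to\infty$ gives $\|u_1-u_2\|\le ad+(1+a)\delta$. For equal data
this is uniqueness, and in general it is \eqref{Lip}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume (H$_1$)--(H$_5$) and $\theta<1$, and let the weight $\gamma$ satisfy
\begin{equation}\label{gam}
k\,\omega_\gamma<1-l_\psi,\qquad\text{where}\quad
k=l_f+l_g\Big(1+\frac a{1-\theta}\Big).
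\end{equation}
Then NFDQVI \eqref{P} has exactly one solution.
\end{theorem}

\begin{proof}
Take $c$ slightly larger than $a/(1-\theta)$, so that
\[
\lambda_1=l_\psi+\big(l_f+l_g(1+c)\big)\omega_\gamma<1,\qquad
\lambda_2=\theta+a/c<1 .
\]
Since $\Omega$ is closed, $X=C(I,\HH_1)\times C(I,\Omega)$ is complete when the
distance between $(x_1,u_1)$ and $(x_2,u_2)$ is defined as
\[
D=\max\big\{\|x_1-x_2\|_\BB,\ c^{-1}\|u_1-u_2\|_\BB\big\}.
\]
Put $B(x,u)(s)=S(s,x(s),u(s))$, which is continuous in $s$ by \eqref{Lip}.
Then $(A,B)$ maps $X$ into $X$, and by Definition \ref{sol} its fixed points
are exactly the solutions of \eqref{P}.

For all $s\in I$ we have $\|x_1(s)-x_2(s)\|\le De^{\gamma s}$ and
$\|u_1(s)-u_2(s)\|\le cDe^{\gamma s}$. Hence (H$_3$)--(H$_5$) give
\[
e^{-\gamma s}\|A(x_1,u_1)(s)-A(x_2,u_2)(s)\|
\le l_\psi D+\frac{l_f+l_g(1+c)}{\Gamma(q)}\,D
\int_0^s(s-\zeta)^{q-1}e^{-\gamma(s-\zeta)}d\zeta\le\lambda_1D,
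\]
and \eqref{Lip} gives
\[
c^{-1}e^{-\gamma s}\|B(x_1,u_1)(s)-B(x_2,u_2)(s)\|
\le c^{-1}(aD+\theta cD)=\lambda_2D .
\]
So $(A,B)$ is a contraction of $X$ and has exactly one fixed point.
\end{proof}

It remains to check that the constants of \cite{Wu} are covered. They are
\[
L=2\frac{l_K^2}{\eta_G^2}\Big(l_G\sqrt{4l_G^2+2\eta_G^2}+2l_G^2+\eta_G^2\Big),
\qquad
\kappa=\frac{2l_G\big(\sqrt{l_G^2+\eta_G^2/2}+l_G\big)^2}
{\eta_G^2\sqrt{l_G^2+\eta_G^2/2}} .
\]
The theorem there assumes $L<1$, and its proof chooses $\gamma$ so that
\begin{equation}\label{gamWu}
\big(l_f+l_g(1+c_0)\big)\omega_\gamma<1-l_\psi,\qquad\text{where}\quad
c_0=\sqrt{\kappa/(1-L)} .
\end{equation}

\begin{corollary}[{\cite[Theorem 3.1]{Wu}}]\label{wu}
Assume (H$_1$)--(H$_5$) and $L<1$, with $\gamma$ as in \eqref{gamWu}. Then
NFDQVI \eqref{P} has exactly one solution.
\end{corollary}

\begin{proof}
Since $\sqrt{4l_G^2+2\eta_G^2}\ge2l_G$, we have $L\ge2l_K^2+8a^2l_K^2$. Since
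$(r+l_G)^2\ge4rl_G$ for all $r$, we have $\kappa\ge8a^2$, that is,
$1-L\ge8a^2/c_0^2$. By the Cauchy--Schwarz inequality,
\[
\Big(l_K+al_K+\frac a{c_0}\Big)^2\le\Big(\frac12+\frac18+\frac18\Big)
\Big(2l_K^2+8a^2l_K^2+\frac{8a^2}{c_0^2}\Big)\le\frac34 .
\]
Thus $\theta+a/c_0<1$, so $\theta<1$ and $a/(1-\theta)<c_0$. Hence
\eqref{gamWu} implies \eqref{gam}, and Theorem \ref{main} applies.
\end{proof}

\begin{remark}
The condition $\theta<1$ is strictly weaker than $L<1$. For $l_G=\eta_G$, they
read $l_K<1/2$ and $l_K<(6+2\sqrt6)^{-1/2}\approx0.303$, respectively.

The properties of the QVI proved in \cite[Lemma 3.2]{Wu} were not needed above,
but they also follow from \eqref{Lip}. If $\theta<1$, the contraction
$S(s,x,\cdot)$ of $\Omega$ has a unique fixed point $u(s,x)$, and taking
$w_i=u(s_i,x_i)$ gives
\[
\|u(s_1,x_1)-u(s_2,x_2)\|\le\frac a{1-\theta}
\big(|s_1-s_2|+\|x_1-x_2\|\big).
\]
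This improves the constant $c_0$ in the estimate on which the Hyers--Ulam
stability results of \cite[Section 4]{Wu} rest.
\end{remark}

\begin{remark}\label{credit}
The proof of Lemma \ref{exist} adapts the elementary
Knaster--Kuratowski--Mazurkiewicz principle for convex sets of Granas and
Lassonde \cite{GL}, and ends with Minty's argument \cite{Mi}. The frozen problem
\eqref{VI} and the comparison point $z$ are also used in \cite{Wu}. These two
devices, and the use of an arbitrarily large step $\rho$, go back to the
strongly monotone case in \cite{NS}. Our shortcut is to bound $\|z-u_2\|$ first
and cancel this factor, instead of expanding squares to reach $\|u_1-u_2\|^2$.
That step is an error bound of normal map type; compare Kha and Khanh
\cite{KK}. Rescaling one factor of a product space is a standard way to obtain
a contraction. We have not compared $\theta<1$ with the conditions in
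\cite{NQ,Ng}, and claim no priority for it in the stationary case.
\end{remark}

\section{The role of the Bielecki weight}

By \eqref{omega}, conditions \eqref{gam} and \eqref{gamWu} hold for all large
$\gamma$ when $l_\psi$ is fixed. So they are no restriction if (H$_5$) is
assumed with the same $l_\psi$ for arbitrarily large $\gamma$. If (H$_5$) is
assumed for just one preassigned $\gamma$, some condition of this kind is
necessary.

\begin{example}\label{ex}
Let $\HH_1=\HH_2=\Omega=\mathbb R$, $K\equiv\mathbb R$, $q=T=\gamma=1$ and
\[
G(s,x,u)=u,\qquad f(s,x)=2x,\qquad g=0,\qquad\psi(x)=e^{-2}x(1).
\]
Then (H$_1$)--(H$_5$) hold with $l_G=\eta_G=1$, $l_K=0$, $l_f=2$,
$l_\psi=e^{-1}$ and any $l_g>0$, and $L=\theta=0$. The first two lines of
\eqref{P} say that $x(s)=x(0)e^{2s}$ and $u=0$. The third becomes
$x(0)=x_0+x(0)$. There is no solution if $x_0\ne0$, and there are infinitely
many if $x_0=0$.
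\end{example}

\section{Conclusions}

The unique solvability of NFDQVI \eqref{P} follows from the Lipschitz estimate
\eqref{Lip} for a VI with frozen constraint set and one contraction on pairs
$(x,u)$. This gives the theorem of Wu et al.\ for every weight allowed by their
proof, with $L<1$ relaxed to $(1+l_G/\eta_G)\,l_K<1$. For strongly monotone
QVIs the sharp condition is $(l_G/\eta_G)\,l_K<1$ \cite{NS,Wa}. We do not know
the sharp condition under (H$_1$).

\end{document}
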